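# THE EXACT LIMIT OF BATCH-LEVEL RISK CERTIFICATION: A REFLECTION LAW FOR SAFE POLICY SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An allocation policy is safe if its causal gain over a baseline rarely falls below a tolerance on a deployment batch. Anonymous (2027) certifies safety from randomized logs by counting the batches whose lower confidence bound is too small. We determine which policies can be certified by any method, and give a procedure that reaches this limit with the same finite-sample guarantee. The limit is set by a certifiable risk that does not depend on the logging propensities. On each batch it equals $\min\{1,2\Phi(-t/\sqrt v)\}$ up to $O(v^{-1/5})$, for arbitrary bounded outcomes. Here $t$ is the total gain in excess of the loss threshold, and $v$ sums the largest possible variances of the individual effects. Candidates with certifiable risk below the risk limit are certified with probability tending to one. For atomless batch distributions, no valid procedure certifies a candidate above the limit with probability exceeding its error level. With finitely many batches, our procedure needs a safety margin of minimax order, which lower-bound flags miss by an unbounded factor.

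## 1 INTRODUCTION

When a shared budget ties together the treatments within a batch, a policy that gains on average may still lose on some batches. Anonymous (2027), hereafter the source paper, controls the frequency of such losses. Its procedure flags a calibration batch when a lower confidence bound on the gain falls below the tolerance, and applies a binomial test to the flags. Its main theorem (Theorem 3) says that, with probability at least $1-\alpha$, every certified candidate has risk at most $\delta$. Its Theorem 5 compares the selected gain with that of candidates whose flag probability is small.

These results leave open whether the rejected candidates had to be rejected. Two kinds of noise separate a log from the true batch gain. Some of it comes from randomization and can be removed by pooling batches. The rest cannot be told apart from real variation in the gain. A confidence bound computed within one batch pays for both. We therefore ask: *Which candidates can be certified from randomized logs at all, and can a single finite-sample procedure certify all of them?*

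We answer by replacing flags with signed scores that dominate the loss indicator only in expectation. Our **contributions** are the following.

(i) We strengthen the source paper's safety theorem to an optimality theorem. Our procedure has the same guarantee, and its limiting certified set is the largest possible, apart from boundary cases (Theorem 2). It can also keep every candidate that the source procedure certifies, at the same overall $\alpha$ (Proposition 4).

(ii) We compute the limit in closed form for all outcome laws on $[0,1]$, with a nonasymptotic error bound (Theorem 1).

(iii) We find the minimax safety margin, up to absolute constants, jointly in the number of batches, the risk limit and the smallest propensity (Theorem 3).

## 2 RELATED WORK

**Safe selection and counterfactual harm.** The problem, the paired estimator and the selection rule come from the source paper, which builds on Learn then Test (Angelopoulos et al., 2025). We know of no other guarantee for this batch-level risk. Recent certification results concern mean improvement (Wang, 2026) or quantiles of realized outcomes (Bourigault & Bourigault, 2026). The closest optimality results treat harm to one individual with a binary outcome. Kallus (2022) gives sharp bounds on that harm rate, and Jin & Egami (2026) attain the corresponding welfare optimum. Extremal couplings appear in the variance bounds of Aronow et al. (2014). From Ji et al. (2023) we take the idea of using Kantorovich potentials that remain valid under a wrong working model.

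**Inference on latent means.** Brennan et al. (2020) bound tails of a mixing distribution in a known parametric family. Vinayak et al. (2019) estimate binomial mixtures, and Lee et al. (2023) study distribution-free inference with repeated measurements. We use kernel deconvolution (Fan, 1991), product estimators of the kind used in population recovery (Polyanskiy et al., 2017), and moment matching (Cai & Low, 2011). Hiding a mixture in an atomless covariate is the device of Barber (2020). Halving a level through a median appears in Medarametla & Candès (2021). Stopping a walk at a barrier and reflecting it is classical, and Storopoli (2026) uses this to obtain a sharp factor of two for adapted indicators.

In the present problem, each unit has its own unknown outcome laws and reveals only one of them. Our main new step is to show that one stopped coupling is asymptotically extremal among all mixtures that reproduce the log. We do this by constructing a matching score.

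## 3 PROBLEM SETUP

We use the model of the source paper and condition on the training data throughout.

**Batches, gain and risk.** A batch $H$ lies in a standard Borel space and has $N=N(H)$ units with potential outcomes in $[0,1]$. The baseline $\pi_0$ and candidates $\pi_1,\dots,\pi_K$ are fixed maps to feasible allocations over a finite action set. All functions of $H$ are Borel. Let $\Delta_H(k)$ be the conditional mean, given $H$, of the average outcome under $\pi_k$ minus that under $\pi_0$. For a tolerance $\epsilon\ge0$, put
$$U(k)=\mathbb E\Delta_H(k),\qquad R(k)=\mathbb P\{\Delta_H(k)<-\epsilon\}.$$

**Assumption 1** (Logs). *Given $H$, the pairs $(A_i,Y_i)$ are independent, $Y_i=Y_i(A_i)$, and $A_i$ is independent of the potential outcomes. The propensities are known and are at least $\underline e>0$ on the actions that the policies use.*

**Assumption 2** (Sampling). *The $C$ calibration batches with their logs, and the future batch, are independent draws from one law.*

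A *certifier* is a possibly randomized map from the calibration data to a set of candidates. It is *valid* if, under every law satisfying both assumptions, it includes some $k$ with $R(k)>\delta$ with probability at most $\alpha$. A selection rule with the source paper's guarantee is a valid certifier that returns at most one candidate.

**Contested units.** Fix $k$. Number the units on which $\pi_k$ and $\pi_0$ disagree as $1,\dots,d$. On each, label the candidate's action $1$ and the baseline's action $0$. Let $\theta_{ia}$ be the law of $Y_i(a)$ given $H$, with mean $\mu_{ia}$. The *array* $\theta=(\theta_{ia})$ lies in the weakly compact space $\Theta_d$ of $2d$-tuples of laws on $[0,1]$. With $\tau_i=\mu_{i1}-\mu_{i0}$, define
$$t=t(\theta)=N\epsilon+\sum_{i}\tau_i=N\{\Delta_H(k)+\epsilon\},\qquad v=\sum_i\max\operatorname{Var}(y_{i1}-y_{i0}).$$
Each maximum is over couplings of $\theta_{i1}$ and $\theta_{i0}$. We call $t$ the *slack*. The risk at margin $u\ge0$ is $R_u(k)=\mathbb P\{t<u\sqrt d\}$, so $R_0=R$.

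The letters $c,c_0,c_1,c_2$ denote positive absolute constants, and $c$ may change between occurrences. We write $\Phi$ for the standard normal distribution function, and set
$$\lambda=\log(8K/\alpha),\qquad L=\max\{1,\log(C/\lambda)\},\qquad \ell=\log(1/\delta).$$

## 4 RISK CERTIFICATION AND POLICY SELECTION

We first identify the limit and then construct the procedure that attains it.

### 4.1 The certifiable risk

A probability measure $\Lambda$ on $\Theta_d$ *represents* $\theta$ if
$$\int\bigotimes_{i}\vartheta_{ia_i}\,\Lambda(d\vartheta)=\bigotimes_i\theta_{ia_i}\qquad\text{for every }a\in\{0,1\}^d. \tag{1}$$
Drawing the array from $\Lambda$ then leaves the law of the log unchanged, whatever the propensities. If $d\le N\epsilon$, a material loss is impossible and we set $\bar r(H)=0$. Otherwise set
$$\bar r(H)=\max\big\{\Lambda\{t(\vartheta)\le0\}:\Lambda\text{ represents }\theta\big\}.$$
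The *certifiable risk* is $\bar R(k)=\mathbb E\bar r(H)$. It is at least $R(k)$ and does not involve the logging design.

**Theorem 1** (Reflection law). *For every batch and every array with $v>0$,*
$$\Big|\bar r(H)-\min\big\{1,\,2\Phi(-t/\sqrt v)\big\}\Big|\le c\,v^{-1/5}. \tag{2}$$

The proof is in Appendix A.3. For the lower bound, reveal maximally variable pairs of potential outcomes one unit at a time. Stop as soon as the conditional slack reaches zero. The theorem says that no other representation does materially better.

### 4.2 From batch-level scores to risk certification

A *score* is a function $\phi$ of a batch and its log. It is zero when $d\le N\epsilon$, and on every other batch it satisfies
$$\mathbb E_\vartheta[\phi\mid H]\ge\mathbf 1\{t(\vartheta)\le0\}\qquad\text{for all }\vartheta\in\Theta_d. \tag{3}$$
Hence $\mathbb E\phi\ge R(k)$. Scores may take negative values. The formulas below apply when $d>N\epsilon$.

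For predictions $m_{ia}\in[0,1]$ and propensities $e_{ia}$, the source paper's paired estimate is $D_i=\nu_i+Z_i$, where $\nu_i=m_{i1}-m_{i0}$ and
$$Z_i=\frac{\mathbf 1\{A_i=1\}}{e_{i1}}(Y_i-m_{i1})-\frac{\mathbf 1\{A_i=0\}}{e_{i0}}(Y_i-m_{i0}).$$
Given $H$, direct calculation gives $\mathbb ED_i=\tau_i$, $|D_i|\le1/\underline e$ and $\mathbb EZ_i^2\le2/\underline e$. Also $\underline e\le1/2$ whenever $d\ge1$.

Let $\zeta_n$ have density proportional to $(\sin y/y)^{2n}$. Its characteristic function $\kappa_n$ vanishes outside $[-2n,2n]$. For factors $\rho_i(s)$, a bandwidth $h$, a shift $b$ and $T=2n/h$, put
$$\Gamma=\frac12-\frac1\pi\int_0^T\kappa_n(hs)\operatorname{Im}\Big\{\mathrm e^{\mathrm is(N\epsilon-b)}\prod_i\rho_i(s)\Big\}\frac{ds}{s}. \tag{4}$$

**Median flag.** Let $\phi_0=2\cdot\mathbf 1\{N\epsilon+\sum_iD_i\le4/\underline e\}$.

**Margin score.** Let $\phi_1=\Gamma+\delta/16$, with
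$$\rho_i(s)=\cos s+\mathrm iD_i\sin s,\quad n=\lceil\log(32/\delta)\rceil,\quad h=8n\sqrt{d/(\underline eL)},\quad b=\sqrt{2dn}+2h.$$

**Reflection score.** Using only $H$ and the training data, choose *potentials* $f_i,g_i:[0,1]\to[0,4]$ such that
$$f_i(y_1)+g_i(y_0)\ge(y_1-y_0-\nu_i)^2\qquad\text{for all }y_1,y_0. \tag{5}$$
Put $W_i=\mathbf 1\{A_i=1\}f_i(Y_i)/e_{i1}+\mathbf 1\{A_i=0\}g_i(Y_i)/e_{i0}$. Let $\phi_2=2\Gamma+T^3\sum_iW_i$, with $n=2$, $b=0$ and
$$\rho_i(s)=\mathrm e^{\mathrm is\nu_i}\Big\{1+\mathrm isZ_i-\tfrac{s^2}2(1+8s^2)W_i\Big\},\qquad h=16\max\Big\{d^{2/5},\sqrt{d/(\underline eL)}\Big\}.$$
On an optional prespecified set $G$ of batches predicted to be harmful, use $\phi_2=1$ instead.

Appendix B shows that these are scores and that $\phi_1,\phi_2$ have $L^2$ norms at most $M_1=M_2=5\mathrm e^{L/4}$. Lemma 7 supplies further scores $\phi_3,\phi_4,\dots$ with known bounds $|\phi_j|\le M_j$. They remove the need for a correct working model in the limit.

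**Algorithm 1.** Put $\beta_j=2^{-j-1}\alpha/K$ for $j\ge0$.

1. For each candidate, count the batches $S$ with $\phi_0=2$. Test $0$ passes if $\mathbb P\{\mathrm{Bin}(C,\delta/2)\le S\}\le\beta_0$.
2. For each $j\ge1$ with $B_j=\lceil8\log(1/\beta_j)\rceil\le C$, form $B_j$ disjoint blocks of $\lfloor C/B_j\rfloor$ batches. Test $j$ passes if the median of the block means of $\phi_j$, plus $2M_j/\sqrt{\lfloor C/B_j\rfloor}$, is at most $\delta$.
3. Let $\widehat{\mathcal S}$ be the set of candidates that pass at least one test.
4. Choose $\widehat k\in\widehat{\mathcal S}\cup\{0\}$ maximizing $\widehat U(k)$, the calibration average of $N^{-1}\sum_iD_i$.

**Theorem 2** (Optimal safety after selection). *Under Assumptions 1 and 2:*

*(a) For every $C$, with probability at least $1-\alpha$, all $k\in\widehat{\mathcal S}\cup\{\widehat k\}$ have $R(k)\le\delta$.*

*(b) As $C\to\infty$, with probability tending to one, $\widehat{\mathcal S}$ contains every candidate with $\bar R(k)<\delta$, and*
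$$U(\widehat k)\ge\max\{U(k):0\le k\le K,\ \bar R(k)<\delta\}.$$

*(c) If $H$ is atomless and $\bar R(k)>\delta$, then every valid certifier includes $k$ with probability at most $\alpha$, for every $C$.*

The proof is in Appendix A.4. One continuously distributed covariate makes $H$ atomless. The selected allocation is feasible because every $\pi_k$ is.

### 4.3 Certification probability and retained mean gain

For the chosen potentials, define
$$\tilde v=\sum_i\{\mathbb E[W_i\mid H]-(\tau_i-\nu_i)^2\},\qquad \tilde R(k)=\mathbb P(G)+\mathbb E\big[2\Phi(-t/\sqrt{\tilde v});\,G^c\big].$$
By (5), $\tilde v\ge v$, with equality for optimal potentials (Appendix A.3). If also $G=\{t\le0\}$, then $\tilde R(k)$ is the mean of the formula in (2). Finally, set
$$u_C=\sqrt\ell+\frac{\ell}{\sqrt{\underline eL}}. \tag{6}$$

**Theorem 3** (Finite calibration). *Under Assumptions 1 and 2, let $\delta\le1/8$, $\alpha\le1/4$ and $C\ge c_0\lambda/\delta$. With probability at least $1-\alpha$, Algorithm 1 certifies every candidate that satisfies (a) or (b).*

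*(a) For some $d_0\ge1$ and $\omega\in(0,1]$, almost every batch outside $G$ has $d\ge d_0$ and $\tilde v\ge\omega d$, and*
$$\tilde R(k)\le\delta-c\,\omega^{-1}\{d_0^{-1/5}+(\underline eL)^{-1}\}.$$

*(b) $R_{c_1u_C}(k)\le\delta/4$.*

*With probability at least $1-2\alpha$, every such $k$ also satisfies $U(\widehat k)\ge U(k)-2\underline e^{-1}\sqrt{2\log(2K/\alpha)/C}$.*

*The margin in (b) is optimal. Take $K=1$, $\epsilon\le1/4$, $H$ uniform on $[0,1]$, two actions and $d=N$. Log the candidate's action with probability $\underline e\le1/2$, and let $N\ge\max\{N_0(\delta),L/\underline e\}$ for a suitable $N_0(\delta)$. If a valid certifier includes the candidate with probability at least $1-\alpha$ whenever $R_u\le\delta/4$, then $u\ge c_2u_C$.*

The proof is in Appendices A.5 and A.6. The first term of (6) comes from the reflection law. The second is the cost of randomization and vanishes as $C$ grows. Taking $K=1$ in the lower bound changes $L$ by at most a factor of two once $C\ge\lambda^2$.

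**Proposition 4** (Comparison with lower-bound flags). *Let $\widehat{\mathcal S}_0$ be the source paper's certified set at level $\alpha\le1/4$, built from a lower bound with conditional coverage $1-\eta$.*

*(a) Suppose it uses either of that paper's radii, in the model for which the radius is stated, with $\eta\le1/4$. There is $c_\eta>0$ such that $\widehat{\mathcal S}_0\cup\widehat{\mathcal S}$ is valid at level $\alpha$ when Algorithm 1 is run at level $\alpha(1-\mathrm e^{-c_\eta C\delta})$.*

*(b) Suppose it uses any lower bound that has coverage $1-\eta\ge1/2$ under every outcome law. In the setting of the last part of Theorem 3, some law has $R_u=0$ at $u=\sqrt{\ell/(24\underline e)}$, and yet the candidate enters $\widehat{\mathcal S}_0$ with probability at most $\alpha$.*

The proof is in Appendix A.7. By (a), all of the source paper's certificates can be kept, at the price of adding $O_\eta(1)$ to $\lambda$ in Theorem 3. By (b), tightening the lower bound cannot close the gap. Such flags need a margin larger than (6) by a factor of order $\min\{\underline e^{-1/2},\sqrt{L/\ell}\}$.

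## 5 NUMERICAL COMPARISON

The numbers here are analytic limits, with $C\to\infty$ followed by $d\to\infty$. We ran no simulations.

Take $\delta=0.05$, $\eta=0.01$, $\epsilon=0$, propensities $1/2$, binary outcomes and exact predictions. Let all means tend to $\mu\in(0,1/2]$, with the same slack of order $\sqrt d$ in every batch. Then $\sum_iD_i$ has variance $\sigma^2\sim4d\mu(1-\mu)$, whereas $v\sim2d\mu$. On the scale of $t$, the source paper's variance-adaptive radius is asymptotically $\sqrt{2\log200}\,\sigma=3.255\sigma$. The central limit theorem and Theorems 1 and 2 give the following thresholds.

| Rule | Smallest certifiable slack | Relative number of units needed |
|---|---|---|
| Source procedure | $4.905\,\sigma$ | $1$ |
| Median flag alone | $1.960\,\sigma$ | $1/6.26$ |
| Algorithm 1, and the limit for all valid rules | $1.960\sqrt v$ | $1/\{12.5(1-\mu)\}$ |

At $\mu=1/2$ we have $v\sim\sigma^2$, so the median flag is already optimal. Its halving of $\delta$ is therefore necessary. In particular, the point-estimate rule NoisyCP, which the source paper uses as a comparator, is not valid.

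## 6 CONCLUSION

The certifiable risk separates the candidates that randomized logs can certify from those they cannot. It obeys a reflection law, and one procedure attains it while remaining safe at every sample size.

**Limitations and future work.** The signed scores need many batches, and their proved advantage grows only logarithmically in $C$. The scores $\phi_j$ with $j\ge3$ come with no rate. The median flag is the practical component. For $K=18$ and $\alpha=\delta=0.05$, it needs at least 260 batches, against 116 for the source procedure. We do not claim that the error terms in (2) and Theorem 3(a) are sharp, and we do not resolve the case $\bar R(k)=\delta$. The converse uses the fact that outcome laws may depend on the whole batch, as the source model allows. Structural assumptions could permit more.

## A PROOFS OF THE MAIN RESULTS

### A.1 A standard inequality

Let $S$ be a sum of independent centered variables bounded by $b$ in absolute value, and let $\sigma^2=\operatorname{Var}S$. The Berry–Esseen theorem (Shevtsova, 2010) gives, for $\sigma>0$,
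$$\sup_x|\mathbb P(S\le x)-\Phi(x/\sigma)|\le0.56\,b/\sigma. \tag{7}$$

**Lemma 5.** *Both $\mathbb P(S>2b)$ and $\mathbb P(S<-2b)$ are at most $1/2$.*

*Proof.* If $\sigma\le2b$, use Cantelli's inequality. Otherwise $y=2b/\sigma<1$, and concavity gives $\Phi(y)\ge1/2+0.34y$. The error in (7) is $0.28y$. The same argument applies to $-S$. □

### A.2 Duality and a complete family of scores

Fix $(N,d)$ with $d>N\epsilon$, and let $\mathcal B=\{\vartheta:t(\vartheta)\le0\}$, a closed set. For a tuple $F=(F_a)_{a\in\{0,1\}^d}$ of continuous functions on $[0,1]^d$, put
$$\langle F,\vartheta\rangle=\sum_a\int F_a\,d\bigotimes_i\vartheta_{ia_i}.$$
This is continuous in $\vartheta$. It is the conditional mean of the bounded statistic $\sum_aF_a(Y)\prod_i\mathbf 1\{A_i=a_i\}/e_{ia_i}$. Call $F$ *feasible* if $\langle F,\cdot\rangle\ge\mathbf 1_{\mathcal B}$.

**Lemma 6.** *We have $\bar r=\inf\{\langle F,\theta\rangle:F\text{ feasible}\}$. The maximum defining $\bar r$ is attained by a measure that is Borel in $\theta$.*

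*Proof.* Consider
$$\Lambda(\mathcal B)+\langle F,\theta\rangle-\int\langle F,\vartheta\rangle\Lambda(d\vartheta).$$
It is affine and upper semicontinuous in $\Lambda$ on a compact convex set, and affine and continuous in $F$. By the minimax theorem of Sion (1958), $\max_\Lambda\inf_F=\inf_F\max_\Lambda$.

The infimum over $F$ is $\Lambda(\mathcal B)$ if (1) holds and $-\infty$ otherwise. The maximum over $\Lambda$ is $\langle F,\theta\rangle+\max_\vartheta\{\mathbf 1_{\mathcal B}(\vartheta)-\langle F,\vartheta\rangle\}$. Adding the last maximum to one component of $F$ makes $F$ feasible, and this maximum is nonpositive if $F$ was already feasible. The identity follows.

In particular, $\bar r$ is upper semicontinuous in $\theta$. The pairs $(\theta,\Lambda)$ satisfying (1) and $\Lambda(\mathcal B)\ge\bar r$ thus form a Borel set with nonempty compact sections. Such a set has a Borel selector (Kechris, 1995, Theorem 18.18). □

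**Lemma 7.** *For each candidate there are scores $\phi_3,\phi_4,\dots$ with known finite bounds such that $\inf_{j\ge3}\mathbb E\phi_j=\bar R(k)$ under every law.*

*Proof.* For each $(N,d)$, fix a sequence that is uniformly dense among the feasible tuples. Let $\psi_l$ be the score that uses the $l$th tuple for the batch's own $(N,d)$. Lemma 6 gives $\bar r(H)=\inf_l\mathbb E[\psi_l\mid H]$.

Fix a countable algebra generating the Borel sets of batches. For each integer $n$ and each finite partition $(E_1,\dots,E_p)$ from this algebra, form the score that equals $\psi_l$ on $E_l\cap\{N\le n\}$ and $\mathbf 1\{d>N\epsilon\}$ on $\{N>n\}$. There are countably many such scores. Each has a known bound and mean at least $\bar R(k)$.

Given a law, choose $n$ so that $\mathbb P(N>n)$ is small. On $\{N\le n\}$, the functions $\min_{l\le p}\mathbb E[\psi_l\mid H]$ decrease boundedly to $\bar r(H)$, so we may choose $p$ to make the mean difference small. The partition by minimizing index can be approximated in probability by partitions from the algebra. Since $\psi_1,\dots,\psi_p$ are bounded on $\{N\le n\}$, the means converge too. □

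### A.3 The reflection law

*Proof of Theorem 1.* We may assume $v\ge1$. If $t\le0$, then $d>N\epsilon$, because otherwise every $\tau_i=-1$ and $v=0$. The point mass at $\theta$ then gives $\bar r=1$. So assume $t>0$ and write $p=\Phi(-t/\sqrt v)$.

*Lower bound.* Draw independent pairs $(y_{i1},y_{i0})$ from the variance-maximizing couplings. Put $S_j=\sum_{i\le j}(y_{i1}-y_{i0}-\tau_i)$. The increments are bounded by 2 and $\operatorname{Var}S_d=v$, so (7) gives
$$2\,\mathbb P(S_d\le-t-6)\ge2p-c/\sqrt v. \tag{8}$$
If $d\le N\epsilon$, then $t+S_d\ge0$, and the left side vanishes. Since $\bar r=0$, this proves (2) in that case. Assume now that $d>N\epsilon$.

Let $\varsigma$ be the first $j$ with $S_j\le-t$, or $d$ if there is none. Define $\vartheta_{ia}$ to be the point mass at $y_{ia}$ for $i\le\varsigma$, and $\theta_{ia}$ for $i>\varsigma$. For each $a$, the product $\bigotimes_i\vartheta_{ia_i}$ is the conditional law of $(y_{ia_i})_i$ given the pairs up to the stopping time. Its average is $\bigotimes_i\theta_{ia_i}$, so the law of $\vartheta$ represents $\theta$. Since $t(\vartheta)=t+S_\varsigma$,
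$$\bar r\ge\mathbb P\Big(\min_jS_j\le-t\Big).$$
At the first crossing, $S_\varsigma>-t-2$. Thus $S_d\le-t-6$ requires a crossing followed by $S_d-S_\varsigma<-4$. By Lemma 5, the latter has conditional probability at most $1/2$. Hence $\bar r$ is at least the left side of (8).

*Upper bound.* Fix the batch and take $m_{ia}=\mu_{ia}$, so that $\nu_i=\tau_i$. For a continuous cost on a compact product space, the Kantorovich dual has the same value as the primal and is attained by a conjugate pair (Villani, 2009, Theorem 5.10). Hence some pair satisfying (5) has
$$\int f_i\,d\theta_{i1}+\int g_i\,d\theta_{i0}=\max\mathbb E(y_{i1}-y_{i0}-\nu_i)^2 .$$
The cost lies in $[0,4]$, so conjugacy and the normalization $\min f_i=0$ put both potentials in $[0,4]$. With these choices, $\sum_i\mathbb EW_i=\tilde v=v$.

Let $\phi$ be the reflection score with these constants and $h=16v^{2/5}$. By Lemma 10, it satisfies (3) for every $\vartheta$. So any representing $\Lambda$ has
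$$\Lambda(\mathcal B)\le\int\mathbb E_\vartheta\phi\,\Lambda(d\vartheta)=\mathbb E_\theta\phi\le2p+\frac{h^2}v+\frac{128v}{h^3}\le2p+cv^{-1/5}.\qquad\square$$

### A.4 Safety and optimality of the certified set

The next lemma adapts the argument of Barber (2020).

**Lemma 8.** *Let $H$ be atomless and let $\Lambda_H$ be a Borel family of measures on arrays. Let $P_\Lambda$ be the law of a batch and its log when the array is drawn afresh from $\Lambda_H$. There are random laws $Q_M$ satisfying Assumptions 1 and 2 such that, as $M\to\infty$, $\mathbb EQ_M^{\otimes C}\to P_\Lambda^{\otimes C}$ in total variation. For each $u\ge0$, the value of $R_u(k)$ under $Q_M$ converges in probability to $\mathbb E\Lambda_H\{t<u\sqrt d\}$.*

*Proof.* Write a draw from $\Lambda_H$ as a Borel function $\vartheta(H,V)$ of a uniform variable $V$. Partition the batches into $M$ cells of equal probability, and draw independent uniforms $V_1,\dots,V_M$. Under $Q_M$, a batch in cell $j$ has array $\vartheta(H,V_j)$. All other outcome laws are unchanged, and units are independent given $H$.

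When the $C$ batches fall in distinct cells, averaging over the $V_j$ gives the same conditional law of the logs as under $P_\Lambda^{\otimes C}$. A shared cell has probability at most $C^2/M$. Finally, $R_u(k)$ is a sum of $M$ independent terms in $[0,1/M]$. It has the stated mean and variance at most $1/M$. □

*Proof of Theorem 2.* (a) By Chebyshev's inequality, a block mean of $\phi_j$ differs from $\mathbb E\phi_j$ by more than $2M_j/\sqrt{\lfloor C/B_j\rfloor}$ with probability at most $1/4$. Hoeffding's inequality then gives the usual median-of-means bound: with probability at least $1-\mathrm e^{-B_j/8}\ge1-\beta_j$,
$$|\text{median}-\mathbb E\phi_j|\le2M_j/\sqrt{\lfloor C/B_j\rfloor}. \tag{9}$$
Suppose $R(k)>\delta$. Then $\mathbb E\phi_j>\delta$ for all $j$, so test $j\ge1$ passes with probability at most $\beta_j$. The flag probability exceeds $\delta/2$, so test $0$ passes with probability at most $\beta_0$. Summing over $j$ and $k$ gives $\alpha$. The baseline has risk zero.

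(b) If $\bar R(k)<\delta$, Lemma 7 gives a fixed $j\ge3$ with $\mathbb E\phi_j<\delta$. The number $B_j$ stays bounded while the blocks grow, so test $j$ passes with probability tending to one. The gain statement follows because $\widehat U(k)\to U(k)$ for each of finitely many $k$.

(c) On batches with $d>N\epsilon$, let $\Lambda_H$ be the maximizer from Lemma 6. Leave the other batches unchanged. By (1), $P_\Lambda$ is the true law $P$ of a batch and its log.

On batches with $d>N\epsilon$, perturb the drawn array as follows. Mix weight $w>0$ of a point mass at 0 into each candidate law, and weight $w$ of a point mass at 1 into each baseline law. The slack becomes $(1-w)t+w(N\epsilon-d)$, which is negative whenever $t\le0$. Call the perturbed family $\Lambda^w$. Then $\mathbb E\Lambda_H^w\{t<0\}\ge\bar R(k)>\delta$.

By Lemma 8, a valid certifier includes $k$ with probability at most $\alpha$ under $P_{\Lambda^w}^{\otimes C}$. This law is within $C\,\mathbb E\min\{1,dw\}$ of $P^{\otimes C}$ in total variation. Let $w\downarrow0$. □

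If the true outcomes are binary, all laws used in (c) have binary outcomes. The converse then also covers certifiers that are valid only for binary outcomes.

### A.5 Certification probability and mean-gain comparison

*Proof of the upper bounds in Theorem 3.* For $j=1,2$ we have $B_j\le9\lambda\le C$ when $c_0$ is large, so $\lfloor C/B_j\rfloor\ge\mathrm e^L/18$. On the event (9), test $j$ therefore passes whenever
$$\mathbb E\phi_j+86\,\mathrm e^{-L/4}\le\delta. \tag{10}$$

(a) Apply Lemma 10, using $\sum_i\mathbb E[W_i\mid H]\le8d$ and the stated bandwidth. This gives
$$\mathbb E\phi_2\le\tilde R(k)+257\,\omega^{-1}\{d_0^{-1/5}+(\underline eL)^{-1}\}.$$
Since $\mathrm e^{-L/4}\le4/L$, inequality (10) holds for a large enough $c$.

(b) Suppose first that $L\ge14\ell$. The shift of the margin score satisfies $2b\le c_1u_C\sqrt d$ for large $c_1$. By (12), $\mathbb E\phi_1\le3\delta/8$. Also $86\,\mathrm e^{-L/4}\le86\,\delta^{7/2}\le5\delta/8$. So (10) holds.

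Suppose next that $L<14\ell$, and put $x=\log(16/\delta)$. For large $c_1$ we have $c_1u_C\ge8\sqrt{x/\underline e}$. Consider a batch with $d>N\epsilon$ and $t\ge8\sqrt{dx/\underline e}$. Since $t<2d$, it has $d\underline e>16x$. Therefore
$$t-\frac4{\underline e}\ge2\sqrt{\frac{dx}{\underline e}}+\frac{4x}{3\underline e}.$$
Bernstein's inequality, with variance at most $2d/\underline e$ and increments at most $2/\underline e$, bounds the flag probability of this batch by $\mathrm e^{-x}=\delta/16$. The overall flag probability is thus at most $5\delta/16$.

For large $c_0$, Chernoff bounds give both $\mathbb P(S>3C\delta/8)\le\beta_0$ and $\mathbb P\{\mathrm{Bin}(C,\delta/2)\le3C\delta/8\}\le\beta_0$. So test $0$ passes with probability at least $1-\beta_0$.

The exceptional events have total probability at most $K(\beta_0+\beta_1+\beta_2)\le\alpha$. Finally, $|D_i|\le1/\underline e$ and Hoeffding's inequality give
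$$\max_k|\widehat U(k)-U(k)|\le\underline e^{-1}\sqrt{2\log(2K/\alpha)/C}$$
with probability at least $1-\alpha$. The gain bound follows from $\widehat U(\widehat k)\ge\widehat U(k)$. □

### A.6 The minimax lower bound

**Lemma 9.** *Let $\delta\le1/8$ and $n=\lfloor\ell/\log8\rfloor$. For an integer $J\ge n$, put $\gamma=\sin\{n/(80J)\}$. There are laws $G_0,G_1$ on $[-1,1]$ with the same first $J$ moments such that $G_0[-1,0]\ge2\delta$ and $G_1[\gamma,1]\ge1-\delta/8$.*

*Proof.* The moment vectors allowed by the two constraints form compact convex sets. If these are disjoint, some polynomial $p$ of degree at most $J$ has $\int p\,dG_0>\int p\,dG_1$ for all allowed pairs. Shift $p$ so that its minimum on $[-1,1]$ is zero. Let $G_0$ put mass $2\delta$ at 0 and the rest at a minimizer. Optimizing over $G_1$ gives
$$2\delta\,p(0)>(1-\delta/8)\max_{[\gamma,1]}p+(\delta/8)\max_{[-1,1]}p.$$
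Scale so that $p(0)=1$. Then $0\le p\le16$ on $[-1,1]$ and $p\le2.04\,\delta$ on $[\gamma,1]$.

The trigonometric polynomial $q(y)=p(\sin y)$ has $|q^{(n)}|\le16J^n$, by Bernstein's derivative inequality. Interpolate it at the $n$ points $y_j=(n+j)/(80J)$, $0\le j<n$. At zero, the $j$th Lagrange weight is at most $\binom{2n-1}n\binom{n-1}j$ in absolute value, so the absolute weights sum to at most $8^n/4$. Also
$$\frac1{n!}\prod_jy_j=\binom{2n-1}n(80J)^{-n}\le\tfrac12(20J)^{-n}.$$
The interpolation formula with remainder gives
$$1=q(0)\le2.04\,\delta\,8^n/4+8\cdot20^{-n}\le0.91,$$
a contradiction. □

*Proof of the lower bound in Theorem 3.* We show that $u$ is at least a constant times each term of (6).

*First term.* Let $\Phi(-z)=\delta$, so that $z\ge c\sqrt\ell$. Put $\tau=-\epsilon+z/(2\sqrt N)$, and give the two actions Bernoulli outcomes with means $(1\pm\tau)/2$. Then $t=z\sqrt N/2$, so $R_{z/2}=0$. For $N\ge N_0(\delta)$ we have $v=N(1-\tau^2)\ge N/4$, and Theorem 1 gives $\bar R\ge2\delta-cN^{-1/5}>\delta$. Theorem 2(c) forces $u>z/2$.

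*Second term.* Put $J=\lceil L\rceil+2$ and $a^2=J/(160N\underline e)$. Since $L\ge\ell$, we have $n\le J\le3L$ and $a\le1/4$. For $x\in[-1,1]$, use Bernoulli outcomes with candidate mean $1/2+ax$ and baseline mean $1/2+\epsilon+a\gamma/2$. The slack is $Na(x-\gamma/2)$. Let $P_0,P_1$ be the laws of a batch and its log when $x$ is drawn from $G_0,G_1$.

Relative to $x=0$, the likelihood ratio is $\prod_i\{1+2ax\mathbf 1\{A_i=1\}(2Y_i-1)\}$. The ratios for $x$ and $x'$ have inner product $(1+4\underline ea^2xx')^N$. Expanding and using the matched moments,
$$4\,\mathrm{TV}(P_0,P_1)^2\le4\sum_{j>J}\frac{(J/40)^j}{j!}\le4\sum_{j>J}14^{-j}\le\mathrm e^{-2J}.$$
Hence $\mathrm{TV}(P_0,P_1)\le\lambda/(14C)$. Coupling the batches separately gives
$$1-\mathrm{TV}(P_0^{\otimes C},P_1^{\otimes C})\ge\{1-\lambda/(14C)\}^C\ge(\alpha/8)^{1/7}>2\alpha. \tag{11}$$

Suppose $u\le\sqrt Na\gamma/2$. Then $t<0$ has $G_0$-probability at least $2\delta$, and $t<u\sqrt N$ has $G_1$-probability at most $\delta/8$. By Lemma 8, the certification probability is at most $\alpha$ under $P_0^{\otimes C}$ and at least $1-\alpha$ under $P_1^{\otimes C}$. This contradicts (11). Therefore $u>\sqrt Na\gamma/2\ge c\,\ell/\sqrt{\underline eL}$. □

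### A.7 Comparison with lower-bound flags

*Proof of Proposition 4.* (a) We show that the source procedure leaves part of $\alpha$ unused. Let $\mathbb EX=0$ and $\mathbb E\mathrm e^{sX}\le\mathrm e^{s^2/2}$ for $s\ge0$. For $x>0$,
$$\mathrm e^{xX}\ge1+xX+(\mathrm e^{x^2}-1-x^2)\mathbf 1\{X>x\}.$$
With $y=\mathrm e^{-x^2/2}\le1/4$, taking expectations gives
$$\mathbb P(X>x)\le\frac{y(1-y)}{1-y^2(1+x^2)}<y,$$
because $y(1+x^2)<1$ in this range.

The Hoeffding radius fails on an event of this form with $y=\eta$. The variance-adaptive radius fails only on the union of such an event with $y=\eta/2$ and another event of probability at most $\eta/2$ (source paper, Appendix B.3). So both radii have conditional miscoverage at most some $\eta'<\eta$ that depends only on $\eta$.

Put $q=(1-\eta)\delta$ and $q'=(1-\eta')\delta$. An unsafe candidate has flag probability at least $q'$. The largest accepted count $b_C$ satisfies $\mathbb P\{\mathrm{Bin}(C,q)\le b_C\}\le\alpha/K<1/2$, so $b_C\le Cq$. On counts at most $Cq$, the likelihood ratio of $\mathrm{Bin}(C,q')$ to $\mathrm{Bin}(C,q)$ is at most $\exp\{-C\,\mathrm{kl}(q\|q')\}$. Moreover,
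$$\mathrm{kl}(q\|q')\ge\frac{(q'-q)^2}{2q'}\ge c_\eta\delta,\qquad c_\eta=\frac{(\eta-\eta')^2}2.$$
Thus $\widehat{\mathcal S}_0$ errs with probability at most $\alpha\mathrm e^{-c_\eta C\delta}$. A union bound completes the proof.

(b) Use Bernoulli outcomes with baseline mean $1/2+\epsilon$ and candidate mean $1/2+x$. The flag probability is at least $1/2$ for $x<0$, and hence at $x=0$ by continuity. Let $q$ be its value at $x=u/\sqrt N$, where $R_u=0$ and $4x^2\le1/2$. The data-processing inequality for relative entropy gives
$$\tfrac12\log(1/q)-\log2\le-\tfrac12N\underline e\log(1-4x^2)\le4\underline eu^2=\ell/6.$$
So $q\ge\delta^{1/3}/4\ge\delta$, and the binomial test passes with probability at most $\alpha$. □

## B CONSTRUCTIVE SCORES FOR PAIRED CAUSAL GAINS

Throughout, condition on a batch with $d>N\epsilon$ and let the array be arbitrary. The median flag satisfies (3) by Lemma 5 with $b=2/\underline e$. For the other scores we use the inversion formula
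$$\mathbb P(X+h\zeta_n<0)=\frac12-\frac1\pi\int_0^T\kappa_n(hs)\operatorname{Im}\{\mathbb E\mathrm e^{\mathrm isX}\}\frac{ds}s,$$
which holds for integrable $X$ independent of $\zeta_n$.

### B.1 The margin score

Let $X$ be $N\epsilon$ plus a sum of independent $\pm1$ variables with means $\tau_i$. Their characteristic functions are $\mathbb E\rho_i(s)=\cos s+\mathrm i\tau_i\sin s$. Independence and inversion give
$$\mathbb E\Gamma=\mathbb P(X+h\zeta_n<b).$$

By Hoeffding's inequality, each tail of $X-t$ beyond $\sqrt{2dn}$ has probability at most $\mathrm e^{-n}$. Since $(\sin y/y)^2\ge0.7$ on $[-1,1]$,
$$\mathbb P(\zeta_n>2)=\mathbb P(\zeta_n<-2)\le\frac{2^{1-2n}}{2(0.7)^n}\le\mathrm e^{-n}.$$
As $2\mathrm e^{-n}\le\delta/16$, we obtain
$$\mathbf 1\{t\le0\}\le\mathbb E\phi_1\le\mathbf 1\{t<2b\}+\delta/8. \tag{12}$$

### B.2 The reflection score

Write $w_i=\mathbb EW_i$ and $x_i=\tau_i-\nu_i$. By (5) and Jensen's inequality, $x_i^2\le w_i\le8$.

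**Lemma 10.** *For every $h\ge16$, the statistic $\phi=2\Gamma+T^3\sum_iW_i$ satisfies (3). If $\tilde v>0$, then*
$$\mathbb E\phi\le2\Phi(-t/\sqrt{\tilde v})+\frac{h^2}{\tilde v}+\frac{128}{h^3}\sum_iw_i.$$

*Proof.* Let $0\le s\le T=4/h\le1/4$, and put $q=s^2(1+8s^2)/2\le3s^2/4$. Then $\mathbb E\rho_i(s)=\mathrm e^{\mathrm is\nu_i}a_i$, where $a_i=1+\mathrm isx_i-qw_i$. We have
$$|a_i|^2=1-2qw_i+q^2w_i^2+s^2x_i^2\le1-8s^4w_i+s^4w_i^2\le1.$$

Let $X_i$ be independent normal variables with means $x_i$ and variances $w_i-x_i^2$. Since $\mathbb EX_i^2=w_i$ and $\mathbb E|X_i|^3\le(3w_i^2)^{3/4}\le7w_i$, Taylor's theorem gives
$$|a_i-\mathbb E\mathrm e^{\mathrm isX_i}|\le\tfrac76w_is^3+4w_is^4\le3w_is^3.$$
All these factors have modulus at most one, so their products differ by at most $3s^3\sum_iw_i$. The variable $X=N\epsilon+\sum_i(\nu_i+X_i)$ is normal with mean $t$ and variance $\tilde v\ge0$. Inversion therefore yields
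$$\big|2\,\mathbb E\Gamma-2\,\mathbb P(X+h\zeta_2<0)\big|\le\frac2\pi T^3\sum_iw_i.$$
Adding the mean of the correction term gives
$$0\le\mathbb E\phi-2\,\mathbb P(X+h\zeta_2<0)\le2T^3\sum_iw_i.$$

The variable $X+h\zeta_2$ is continuous and symmetric about $t$. It is negative with probability at least $1/2$ when $t\le0$, which proves (3).

For the upper bound, expand $\Phi\{-(t+h\zeta_2)/\sqrt{\tilde v}\}$ to second order in $\zeta_2$. Then use $\mathbb E\zeta_2=0$, $\mathbb E\zeta_2^2=3/4$ and $|\Phi''|\le1$. □

### B.3 Second moments

Both families of factors satisfy, for $0\le s\le T$,
$$\mathbb E|\rho_i(s)|^2\le1+4s^2/\underline e,\qquad|\mathbb E\rho_i(s)-\mathrm e^{\mathrm is\tau_i}|\le4s^2/\underline e. \tag{13}$$
For the margin score, the first bound follows from $\mathbb ED_i^2\le1+2/\underline e$, and the second difference is at most $s^2/2$. For the reflection score, $\mathbb EW_i^2\le32/\underline e$ gives $\mathbb E|\rho_i|^2\le1+(32q^2+2s^2)/\underline e$. Its second difference is at most $x_i^2s^2/2+qw_i\le8s^2$.

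Put $\Pi(s)=\prod_i\mathrm e^{-\mathrm is\tau_i}\rho_i(s)$ and $y_s=2s\sqrt{d/\underline e}$. By independence and (13),
$$\mathbb E|\Pi-1|^2=\mathbb E|\Pi|^2-1-2\operatorname{Re}(\mathbb E\Pi-1)\le3(\mathrm e^{y_s^2}-1)\le3y_s^2\,\mathrm e^{y_s^2}.$$
The expression in braces in (4) is $\mathrm e^{\mathrm is(t-b)}\Pi(s)$. Replacing $\Pi$ by 1 turns $\Gamma$ into a probability. Minkowski's inequality therefore gives
$$\|\Gamma\|_2\le1+\frac{\sqrt3}\pi\,y_T\,\mathrm e^{y_T^2/2}\le2\mathrm e^{y_T^2}\le2\mathrm e^{L/4}.$$
The last step uses $h\ge8n\sqrt{d/(\underline eL)}$, which holds for both scores.

For the correction term, $T\le d^{-2/5}/4$ gives
$$\Big\|T^3\sum_iW_i\Big\|_2\le T^3\big(8d+\sqrt{32d/\underline e}\big)\le\tfrac18+\tfrac{\sqrt8}{16}\,y_T\le\mathrm e^{L/4}.$$
Hence $\|\phi_1\|_2$ and $\|\phi_2\|_2$ are at most $5\mathrm e^{L/4}$ on every batch, and therefore also unconditionally. □
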